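# Convexity and Consistency of Adversarial Surrogate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex margin losses are known to be inconsistent for the adversarial 0/1 loss when one predicts with the sign of a scalar score. Does the fault lie with these particular losses, or with convexity itself? We prove that, for Euclidean perturbations in dimension at least five, *no convex surrogate is consistent*. The surrogate may have any form and be minimized over any convex set, of finite or infinite dimension. Any deterministic link may turn its solution into a classifier. For every hypothesis set containing the linear classifiers, we also rule out distribution-free excess risk bounds, even over smooth densities. On finite domains, we show that in the worst case no consistent convex surrogate improves on estimating the entire distribution, up to a doubly logarithmic factor. Finally, we identify what convex losses can achieve. One fixed threshold rule, which uses no data, makes the supremum-based hinge loss consistent for every distribution with a density, and for all distributions if the perturbation balls are open. A convex margin loss admits such a link exactly when it is affine and non-constant near zero. In particular, no link makes the logistic loss consistent.

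**Keywords:** Adversarial Robustness, Convex Surrogates, Link Functions, Consistency.

## 1. Introduction

Accurate classifiers can often be fooled by small changes to their input (Szegedy et al., 2014). The adversarial 0/1 loss accounts for this by charging an error unless the prediction is correct on a whole ball around the example. This loss is hard to optimize, so robust training minimizes a surrogate, usually the supremum of a convex loss over the ball (Madry et al., 2018). A basic requirement on the surrogate is *consistency*: driving its risk to the minimum should do the same for the adversarial risk.

Awasthi, Frank, Mao, Mohri and Zhong (2021), following Bao et al. (2020), asked which surrogates have such guarantees. They showed that convex and supremum-based convex margin losses are not calibrated, and that calibration would not imply consistency in any case. Meunier et al. (2022) and Frank and Niles-Weed (2023) then established that supremum-based convex margin losses are inconsistent even over all measurable functions.

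These results all concern one design: a scalar score, a margin loss, and prediction by sign. Elsewhere in learning theory, a failed convex surrogate can be repaired by changing the design. One adds outputs, or replaces the sign by another *link* from solutions to predictions. Every finite loss matrix has a consistent convex surrogate in this sense (Ramaswamy and Agarwal, 2016), as do many infinite ones (Ciliberto et al., 2016). The adversarial loss itself has one on every finite set of examples. To our knowledge, it was open whether the adversarial loss on $\mathbb R^d$ has any consistent convex surrogate.

In Section 3, we show that it does not (Theorem 6). The theorem restricts neither the dimension nor the form of the surrogate, and assumes no regularity of the link. It also covers $\mathcal H$-consistency for one-layer ReLU networks of unrestricted width. For every $\mathcal H$ containing the linear classifiers, we reach the same conclusion under a separability assumption (Theorem 7). Without that assumption, we rule out distribution-free excess risk bounds (Theorem 8). We then determine the best worst-case guarantee on $N$ examples, up to a factor of $\log\log N$ (Theorem 9).

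In Section 4, we show that the choice of link nevertheless matters a great deal. The supremum-based hinge loss fails with the sign link even for simple densities. With a suitable deterministic link, it becomes consistent for all densities (Theorem 12). We characterize the convex margin losses for which this is possible (Corollary 13).

Related work is discussed further in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

Let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^d$, let $\mathcal Z=\mathcal X\times\{-1,+1\}$, and fix $\gamma\in(0,1/2]$. We write $B(x)$ for the closed ball of radius $\gamma$ around $x$. A classifier is a Borel function $h:\mathbb R^d\to\mathbb R$, and $\mathcal H_{\rm all}$ is the set of all classifiers. The adversarial 0/1 loss is
$$\ell_\gamma(h,x,y)=\sup_{x'\in B(x)}\mathbb 1_{yh(x')\le 0}.$$
We call $h$ *correct* on $(x,y)$ if this loss is zero. No classifier is correct on both $(x,+1)$ and $(x',-1)$ when $\|x-x'\|\le2\gamma$.

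Suprema of Borel functions over balls are universally measurable. We write $P[g]$ for the integral of $g$ under the completion of a Borel distribution $P$ on $\mathcal Z$. We set
$$\mathcal R_\gamma(h,P)=P[\ell_\gamma(h,\cdot)],\qquad \mathcal R^*_{\gamma,\mathcal H}(P)=\inf_{h\in\mathcal H}\mathcal R_\gamma(h,P),$$
and omit $\mathcal H$ when it is $\mathcal H_{\rm all}$.

**Definition 1 (Convex surrogate).** A *convex surrogate* is a triple $(U,L,\psi)$ with the following properties.

- $U$ is a convex subset of a real vector space.
- $L:U\times\mathcal Z\to[0,+\infty]$ is convex in its first argument and universally measurable in its second. Some $u^\circ\in U$ satisfies $L(u^\circ,\cdot)\le1$.
- The *link* $\psi$ is an arbitrary map from $U$ to $\mathcal H_{\rm all}$.

The condition on $u^\circ$ only asks that one point have bounded loss, and fixes the scale. We write
$$\mathcal R_L(u,P)=P[L(u,\cdot)],\qquad \mathcal R_L^*(P)=\inf_{u\in U}\mathcal R_L(u,P),\qquad \Delta\mathcal R_L(u,P)=\mathcal R_L(u,P)-\mathcal R_L^*(P).$$
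Thus $0\le\mathcal R_L^*\le1$. The definition includes supremum-based convex losses of scalar or vector scores, with or without convex penalties. It also includes linear losses on mixtures of classifiers and convex scoring rules for density estimates.

**Definition 2 ($\mathcal H$-consistency).** A surrogate is *$\mathcal H$-consistent up to $\epsilon$* for $P$ if, for every sequence $(u_n)$ in $U$,
$$\Delta\mathcal R_L(u_n,P)\to0\quad\Longrightarrow\quad\limsup_n\mathcal R_\gamma(\psi(u_n),P)\le\mathcal R^*_{\gamma,\mathcal H}(P)+\epsilon.$$
When $\epsilon$ is not mentioned, it is $0$. When $P$ is not mentioned, we mean all distributions. *Consistent* means $\mathcal H_{\rm all}$-consistent.

For $U=\mathcal H$ and the identity link, this is the definition of Awasthi et al. (2021). We allow the link to leave $\mathcal H$, which only strengthens negative results.

**Hypothesis sets.** We say that $\mathcal H$ *contains the linear classifiers* if it contains a positive multiple of $x\mapsto w\cdot x$ for every unit vector $w$. We also use the following weak form of universality.

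**Definition 3.** Let $C=\{x:\|x\|=1,\ x_3>\gamma\}$. The set $\mathcal H$ is *rich* if the following holds for all compact, possibly empty, sets $E,F\subset C$. If $\|x-x'\|>2\gamma$ for all $x\in E$ and $x'\in F$, then some $h\in\mathcal H$ is correct on $E\times\{+1\}$ and on $F\times\{-1\}$.

The networks $x\mapsto\sum_j u_j(w_j\cdot x)_+$ with $\|u\|_1\le\Lambda$ and $\|w_j\|\le W$ contain the linear classifiers once they have two units. They form a rich set when the width is unrestricted (Lemma 14). Hence $\mathcal H_{\rm all}$ is rich too.

## 3. General Convex Surrogates

### 3.1 Chains

All the results of this section use one configuration of distributions.

**Definition 4 (Chain).** Distributions $P_1,\dots,P_k$, with $k\ge2$, form an *$\mathcal H$-chain with anchor $S$* if:

1. every classifier $h$ has $\mathcal R_\gamma(h,P_j)\ge\frac12$ for all $j$;
2. for each $i$, some $h_i\in\mathcal H$ has $\mathcal R_\gamma(h_i,S)=0$ and $\mathcal R_\gamma(h_i,P_j)=\frac12$ for all $j\ne i$;
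3. every classifier $h$ with $\mathcal R_\gamma(h,S)<\frac14$ has $\mathcal R_\gamma(h,P_i)\ge\frac58$ for some $i$.

In particular, $\mathcal R^*_{\gamma,\mathcal H}(P_j)=\frac12$ for all $j$. To do well on the anchor, a classifier must give up one member of the chain, and it may choose which. In a long chain, some member always has small weight, so even a light anchor makes this sacrifice worthwhile. A convex surrogate can instead spread the cost over all the members, and then its risk barely registers the one that was given up.

**Lemma 5.** Let $P_1,\dots,P_k$ be an $\mathcal H$-chain with anchor $S$. Let $(U,L,\psi)$ be a convex surrogate that is $\mathcal H$-consistent up to $\epsilon$ for all mixtures of these distributions. Assume that $\tau=8/k+24\epsilon\le1$. If $u_0\in U$ has surrogate risk at most $M>0$ on each of $P_1,\dots,P_k,S$, then there are $u\in U$ and $i$ such that
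$$\mathcal R_L(u,P_i)\le\mathcal R_L(u_0,P_i)+3\tau M\qquad\text{and}\qquad\mathcal R_\gamma(\psi(u),P_i)\ge\tfrac58 .$$

The proof, in Appendix B.1, is the only place where the results of this section use convexity. To apply the lemma, we need a long chain whose members share a near-minimizer $u_0$.

### 3.2 Negative results for consistency

The following is our main result.

**Theorem 6.** Let $d\ge5$ and let $\mathcal H$ be rich. Then no convex surrogate is $\mathcal H$-consistent with respect to $\ell_\gamma$. In particular, the adversarial 0/1 loss has no consistent convex surrogate.

The proof is in Appendix B.2, and it faces two difficulties. First, an infinite-dimensional surrogate can distinguish distributions that are arbitrarily close. For example, the squared loss in $\ell_2(\mathcal Z)$ locates every atom exactly. Second, consistency comes with no rate, so we must find a single distribution that defeats an entire minimizing sequence. We embed a continuous complete bipartite graph in the contact pattern of Euclidean balls. This gives a family of atomless distributions, each of which can be approximated by long chains against any finite set of integrable functions. A nested construction then produces the required distribution.

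For smaller hypothesis sets, we add one assumption. Call a surrogate *separable* if there is a countable $U_0\subset U$ with $\inf_{u\in U_0}\mathcal R_L(u,P)=\mathcal R^*_L(P)$ for all two-point distributions $P$. This holds if $U$ is a separable metric space on which each $L(\cdot,z)$ is continuous. It also holds for every finite-valued convex loss in finite dimension.

**Theorem 7.** Let $d\ge3$ and let $\mathcal H$ contain the linear classifiers. Then no separable convex surrogate is $\mathcal H$-consistent for all finitely supported distributions.

### 3.3 Negative results for excess risk bounds

The distributions behind Theorems 6 and 7 have examples of opposite labels at distance exactly $2\gamma$. The obstruction persists in quantitative form without such exact contacts.

**Theorem 8.** Let $d\ge3$ and let $\mathcal H$ contain the linear classifiers. Suppose that a convex surrogate and a non-decreasing function $\Gamma\ge0$ satisfy
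$$\mathcal R_\gamma(\psi(u),P)-\mathcal R^*_{\gamma,\mathcal H}(P)\le\Gamma\big(\Delta\mathcal R_L(u,P)\big)$$
for all $u\in U$ and all $P$ with smooth class densities. Then $\epsilon=\lim_{t\downarrow0}\Gamma(t)$ is positive. Moreover, if $\epsilon<1/24$, then $\Gamma(t)\ge1/8$ for all $t>288\epsilon$. The same holds for open perturbation balls.

Thus every distribution-free bound has an error floor, and a linear bound with a small floor $\epsilon$ has slope $\Omega(1/\epsilon)$. For the standard 0/1 loss, in contrast, the hinge loss gives $\Gamma(t)=t$ (Zhang, 2004; Bartlett et al., 2006). Theorems 7 and 8 are proved in Appendix B.3.

On a finite set $Z\subset\mathcal Z$, consistent convex surrogates exist, and we can ask how accurately they must be minimized. For a surrogate defined on $Z$, let
$$\delta_Z=\inf\Big\{\Delta\mathcal R_L(u,P):\ u\in U,\ P(Z)=1,\ \mathcal R_\gamma(\psi(u),P)\ge\mathcal R^*_{\gamma,\mathcal H}(P)+\tfrac18\Big\}.$$

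**Theorem 9.** Let $d\ge5$ and let $\mathcal H$ be rich. There are arbitrarily large finite sets $Z$ on which every $\mathcal H$-consistent convex surrogate has
$$\delta_Z=O\Big(\frac{\log\log|Z|}{\log|Z|}\Big),$$
with an absolute implied constant. On every finite $Z$ with $|Z|\ge2$, estimating $P$ with the logarithmic loss gives an $\mathcal H$-consistent convex surrogate with $\delta_Z\ge1/(128\log|Z|)$.

The proof is in Appendix B.4.

## 4. Supremum-Based Convex Losses

We now turn to the losses used in adversarial training. Let $\phi:\mathbb R\to\mathbb R_+$ be convex and non-increasing, let $U=\mathcal H_{\rm all}$, and let
$$\tilde\phi(f,x,y)=\sup_{x'\in B(x)}\phi(yf(x')).$$
In this section, $d\ge1$ is arbitrary and we do not normalize $\phi$.

**Definition 10.** The loss $\phi$ has a *linear core* if there are $a,\kappa>0$ such that $\phi(t)=\phi(0)-\kappa t$ on $[-a,a]$.

We borrow this name from Mohri and Zhong (2026). The hinge loss has a linear core with $a=\kappa=1$. The logistic, exponential and squared hinge losses have none.

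### 4.1 Negative results

**Theorem 11.** If $\phi$ has no linear core, then no link makes $\tilde\phi$ consistent for all distributions with densities. This remains true for randomized links, judged by their expected risk.

Without a linear core, an arbitrarily small score function can be exactly optimal for distributions that force a decision boundary. The same function is nearly optimal for pure label noise, where that boundary is costly. The proof is in Appendix B.5.

### 4.2 Positive results

Fix a dense sequence $z_1,z_2,\dots$ in $\mathcal X$. Let $N(\sigma)$ be the least $N$ such that every point of $\mathcal X$ is at distance less than $\sigma$ from $\{z_1,\dots,z_N\}$. For a score function $f$, define
$$t_f=\min\Big\{t\in\big[-\tfrac a2,\tfrac a2\big]:\ |t-f(z_j)|\ge\frac{a}{4j^2}\text{ for all }j\ge1\Big\}.$$
The excluded open intervals have total length at most $a\pi^2/12<a$, so the minimum exists. Let $\psi_0(f)$ equal $+1$ where $f>t_f$ and $-1$ elsewhere. This link is deterministic, and it depends on neither the distribution nor $\gamma$.

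**Theorem 12.** Suppose that $\phi$ has a linear core. For every distribution $P$, every Borel $f$ and every $\sigma\in(0,\gamma)$,
$$\mathcal R_\gamma(\psi_0(f),P)-\mathcal R_\gamma^*(P)\le\frac{4N(\sigma)^2}{a\kappa}\,\Delta\mathcal R_{\tilde\phi}(f,P)+\mathcal R_\gamma^*(P)-\mathcal R^*_{\gamma-\sigma}(P).\tag{1}$$
Moreover, $\tilde\phi$ with the link $\psi_0$ is consistent:

1. for every $P$ in which at least one class has a density;
2. for every $P$, at all but countably many radii $\gamma$;
3. for every $P$ and every $\gamma$, if $\ell_\gamma$ and $\tilde\phi$ are defined with open balls.

The proof is in Appendix B.6. Thresholds in $(-a,a)$ are good on average, and our choice of $t_f$ ensures that it cannot be much worse than its neighbors. By Theorem 8, the distribution-dependent term in (1) cannot be removed by any choice of deterministic link. Theorems 11 and 12 together give a characterization.

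**Corollary 13.** For convex non-increasing $\phi$, some link makes $\tilde\phi$ consistent for all distributions with densities if and only if $\phi$ has a linear core.

These results also delimit Theorem 6. Each of the following changes makes consistency possible.

| Change | Consistent surrogate |
|---|---|
| Allow non-convex losses | Supremum-based $\rho$-margin loss (Frank and Niles-Weed, 2023) |
| Allow a randomized link | Supremum-based hinge loss with a uniform threshold (Lemma 19) |
| Use open balls | Supremum-based hinge loss with $\psi_0$ |
| Assume a density | Supremum-based hinge loss with $\psi_0$ |

## 5. Conclusion

The adversarial 0/1 loss has no consistent convex surrogate with a deterministic link, however the surrogate is designed. For distributions with densities, consistency can be recovered but distribution-free bounds cannot. Among convex margin losses, exactly those with a linear core allow this recovery.

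The link $\psi_0$ is an existence result: it reads infinitely many values of $f$, and the factor $N(\sigma)$ is exponential in $d$. For algorithms, our results point to a loss with a linear core followed by a random or validated threshold. We leave open whether Theorem 6 holds below dimension five, and whether Theorem 7 holds without separability when all distributions are allowed.

## References

- P. Awasthi, N. Frank, A. Mao, M. Mohri and Y. Zhong. Calibration and consistency of adversarial surrogate losses. arXiv:2104.09658, 2021.
- P. Awasthi, A. Mao, M. Mohri and Y. Zhong. H-consistency bounds for surrogate loss minimizers. ICML, 2022.
- F. Bach. Learning with submodular functions: a convex optimization perspective. *Found. Trends Mach. Learn.*, 2013.
- H. Bao, C. Scott and M. Sugiyama. Calibrated surrogate losses for adversarially robust classification. COLT, 2020.
- P. Bartlett, M. Jordan and J. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 2006.
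- A. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- L. Bungert, N. García Trillos and R. Murray. The geometry of adversarial training in binary classification. *Information and Inference*, 2023.
- T. Chan, S. Esedoḡlu and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 2006.
- B. Chornomaz, S. Moran and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
- C. Ciliberto, L. Rosasco and A. Rudi. A consistent regularization approach for structured prediction. NeurIPS, 2016.
- K. Fan, I. Glicksberg and A. Hoffman. Systems of inequalities involving convex functions. *Proc. AMS*, 1957.
- J. Finocchiaro, R. Frongillo and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
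- N. Frank. Adversarial consistency and the uniqueness of the adversarial Bayes classifier. Preprint, 2024.
- N. Frank. Adversarial surrogate risk bounds for binary classification. Preprint, 2025.
- N. Frank and J. Niles-Weed. The adversarial consistency of surrogate risks for binary classification. NeurIPS, 2023.
- N. García Trillos, M. Jacobs and J. Kim. On the existence of solutions to adversarial training in multiclass classification. Preprint, 2023.
- A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- L. Meunier, R. Ettedgui, R. Pinot, Y. Chevaleyre and J. Atif. Towards consistency in adversarial classification. NeurIPS, 2022.
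- M. Mohri and Y. Zhong. Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742, 2026.
- A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. NeurIPS, 2017.
- M. Pydi and V. Jog. The many faces of adversarial risk. NeurIPS, 2021.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 2004.

## Appendix A. Related Work

Bao et al. (2020) showed that convex margin losses are not calibrated for robust linear classification. Awasthi et al. (2021) extended this to other hypothesis sets and to supremum-based losses. They also proved that no continuous margin loss is consistent over unit-norm linear functions, and gave positive results under realizability. Awasthi et al. (2022) ruled out non-trivial $\mathcal H$-consistency bounds for supremum-based convex margin losses.

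Over all measurable functions, Meunier et al. (2022) ruled out convex margin losses. Frank and Niles-Weed (2023) showed that a continuous non-increasing $\phi$ vanishing at infinity is adversarially consistent exactly when $\inf_t(\phi(t)+\phi(-t))<2\phi(0)$. Frank (2024, 2025) related the consistency of convex losses for a given distribution to uniqueness of the adversarial Bayes classifier, and derived distribution-dependent bounds. These works are the closest to ours, and all of them use the sign link. Section 3 removes the restrictions on both the form of the convex loss and the link. Theorem 12 needs no uniqueness assumption.

Convex surrogates with general links were studied by Ramaswamy and Agarwal (2016), Finocchiaro et al. (2021) and Chornomaz et al. (2024). Their lower bounds concern the dimension of the surrogate, so they do not exclude infinite-dimensional ones. Osokin et al. (2017) emphasized that a consistent surrogate may have to be minimized very accurately, which is what Theorem 9 measures.

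Several of our tools are known. Rounding a convex relaxation by thresholding is classical (Chan et al., 2006; Bach, 2013). The coarea formula and submodularity of the adversarial risk appear in Bungert et al. (2023), and the hinge case of Lemma 19 is essentially contained there. Descriptions of the optimal risk through separated sets, and comparisons of open and closed balls, appear in Bhagoji et al. (2019), Pydi and Jog (2021) and García Trillos et al. (2023). Lemma 20 proves the form we need. The nested construction in Appendix B.2 follows the pattern of the Banach–Mazur and Choquet games (Kechris, 1995).

## Appendix B. Deferred Proofs

### B.1 Proof of Lemma 5

Write $\rho_j=\mathcal R_L(\cdot,P_j)$ and $\rho_S=\mathcal R_L(\cdot,S)$. Let $U'$ be the convex set on which all these functions are finite. It contains $u_0$. On $U'$, define the convex functions
$$F_j(u)=\rho_j(u)-\rho_j(u_0)+\tau\rho_S(u)+\frac\tau k\sum_{l=1}^k\rho_l(u),$$
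and let $v=\inf_{U'}\max_jF_j$. Then $-M\le v\le2\tau M$.

If finitely many real convex functions on a convex set are never simultaneously negative, then some convex combination of them is nonnegative everywhere (Fan et al., 1957). Applying this to the functions $F_j-v$ gives a probability vector $\lambda$ with $\sum_j\lambda_jF_j\ge v$ on $U'$. Set
$$\omega_j=\lambda_j+\frac\tau k,\qquad P^*=\frac{\sum_j\omega_jP_j+\tau S}{1+2\tau}.$$
On $U'$, the function $\sum_j\lambda_jF_j$ differs from $(1+2\tau)\mathcal R_L(\cdot,P^*)$ by a constant. Outside $U'$, this risk is infinite, because all the weights are positive.

Choose $u_n\in U'$ with $\max_jF_j(u_n)\to v$. Since
$$v\le\sum_j\lambda_jF_j(u_n)\le\max_jF_j(u_n),$$
we have $\Delta\mathcal R_L(u_n,P^*)\to0$.

The weights $\omega_j$ sum to $1+\tau\le2$, so one of them is at most $2/k$. Property 2 of a chain, applied at that index, gives
$$(1+2\tau)\,\mathcal R^*_{\gamma,\mathcal H}(P^*)\le\frac{1+\tau}2+\frac1k.$$
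Property 1 gives, for every classifier $h$,
$$(1+2\tau)\,\mathcal R_\gamma(h,P^*)\ge\frac{1+\tau}2+\tau\mathcal R_\gamma(h,S).$$
Consistency up to $\epsilon$ for $P^*$ therefore implies
$$\limsup_n\ \tau\,\mathcal R_\gamma(\psi(u_n),S)\le\frac1k+3\epsilon=\frac\tau8.$$
For large $n$, the point $u=u_n$ satisfies both $\mathcal R_\gamma(\psi(u),S)<1/4$ and $\max_jF_j(u)\le3\tau M$. Property 3 provides an index $i$ with $\mathcal R_\gamma(\psi(u),P_i)\ge5/8$. Finally, $\rho_i(u)-\rho_i(u_0)\le F_i(u)\le3\tau M$. ∎

### B.2 Proof of Theorem 6

We first check that the theorem applies to networks.

**Lemma 14.** For any $\Lambda,W>0$, one-layer ReLU networks of unrestricted width form a rich set.

*Proof.* Let $E,F$ be as in Definition 3. All the balls around their points lie in $\{z:z_3>0\}$. For $x\in E$ and $x'\in F$, the hyperplane $(x-x')\cdot z=0$ strictly separates $B(x)$ from $B(x')$. Hence the map $z\mapsto z/z_3$ sends $\bigcup_{x\in E}B(x)$ and $\bigcup_{x'\in F}B(x')$ to disjoint compact subsets of $\{z_3=1\}$.

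ReLU networks with biases approximate continuous functions uniformly on compact sets (Leshno et al., 1993). So one such network is positive on the first set and negative on the second. Treating its biases as weights on $z_3$ gives a homogeneous network with the required signs. A positive rescaling meets the norm constraints. ∎

**The geometry.** Let $c=1-2\gamma^2\in[\gamma,1)$, and choose $\theta\in(0,\pi/2)$ with $\cos\theta>c$. For $r,s$ in an interval $I=[0,b]$, define
$$
\begin{aligned}
p(r)&=\sin r\,e_1+\cos r\,(\cos\theta\,e_3+\sin\theta\,e_4),\\
q(s)&=\sin s\,e_2+\cos s\,(\cos\theta\,e_3-\sin\theta\,e_4),\\
m(r,s)&=c\Big(\sin r\,e_1+\sin s\,e_2+\frac{\cos r+\cos s}{2\cos\theta}\,e_3+\frac{\cos r-\cos s}{2\sin\theta}\,e_4\Big)+\zeta(r,s)\,e_5,
\end{aligned}
$$
where $\zeta(r,s)\ge0$ makes $m(r,s)$ a unit vector. At $r=s=0$, the first term of $m$ is $(c/\cos\theta)e_3$, and $\gamma<c/\cos\theta<1$. So for small $b>0$, the three maps are well defined, continuous and injective, with values in $C$.

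A direct computation gives $m(r,s)\cdot p(r')=c\cos(r-r')$ and $m(r,s)\cdot q(s')=c\cos(s-s')$. Since $2-2c=4\gamma^2$,
$$
\begin{aligned}
\|m(r,s)-p(r')\|&\ge2\gamma,\quad\text{with equality iff }r'=r,\\
\|m(r,s)-q(s')\|&\ge2\gamma,\quad\text{with equality iff }s'=s.
\end{aligned}\tag{2}
$$
We think of $p(r)$ and $q(s)$ as vertices, and of $m(r,s)$ as the edge between them.

For probability measures $\mu,\nu$ on $I$, define $P_{\mu,\nu}$ as follows. Draw $(r,s)\sim\mu\otimes\nu$, and return $(p(r),+1)$, $(q(s),+1)$ or $(m(r,s),-1)$, with probabilities $\frac14,\frac14,\frac12$.

Suppose that $h$ is correct on $(p(r),+1)$ with $\mu$-probability $\alpha$, and on $(q(s),+1)$ with $\nu$-probability $\beta$. By (2), it is correct on $(m(r,s),-1)$ with probability at most $(1-\alpha)(1-\beta)$. Hence
$$\mathcal R_\gamma(h,P_{\mu,\nu})\ge1-\frac{\alpha+\beta}4-\frac{(1-\alpha)(1-\beta)}2=\frac58-\frac12\Big(\alpha-\frac12\Big)\Big(\beta-\frac12\Big)\ge\frac12.\tag{3}$$
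By richness, some $h\in\mathcal H$ is correct on all the positive examples. Thus $\mathcal R^*_{\gamma,\mathcal H}(P_{\mu,\nu})=\frac12$.

A *path* is a sequence $\xi_0,\dots,\xi_{k+1}$ of probability measures on $I$, assigned alternately to the curves $p$ and $q$, in which measures assigned to the same curve have disjoint supports. Its *edges* are $P_1,\dots,P_{k+1}$, where $P_j$ is the distribution $P_{\mu,\nu}$ formed from $\xi_{j-1}$ and $\xi_j$.

**Lemma 15.** The edges $P_1,\dots,P_k$ of a path form an $\mathcal H$-chain, with an anchor $S$ satisfying $S\le2P_1+P_{k+1}$ as measures.

*Proof.* Let $S$ be the equal mixture of the positive examples drawn from $\xi_0$ and the negative examples of $P_{k+1}$. The inequality between measures is immediate, and property 1 follows from (3).

For property 2, fix $i\le k$. Let $E$ consist of the positive points in the supports of $\xi_0,\dots,\xi_{i-1}$. Let $F$ consist of the negative points in the supports of $P_{i+1},\dots,P_{k+1}$. The latter involve only $\xi_i,\dots,\xi_{k+1}$. By (2), all distances between the compact sets $E$ and $F$ exceed $2\gamma$, so richness gives $h_i$.

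For property 3, let $\alpha_j$ be the probability that $h$ is correct on a positive example drawn from $\xi_j$. If $\mathcal R_\gamma(h,S)<1/4$, then $\alpha_0>1/2$ and $(1-\alpha_k)(1-\alpha_{k+1})>1/2$. Thus $\alpha_k<1/2$, and $\alpha_{i-1}>1/2\ge\alpha_i$ for some $i\le k$. By (3), $\mathcal R_\gamma(h,P_i)\ge5/8$. ∎

Let $\mathcal F$ be the set of all $P_{\mu,\nu}$ with $\mu$ and $\nu$ atomless.

**Lemma 16.** Let $P\in\mathcal F$, let $G$ be a finite set of universally measurable $P$-integrable functions, and let $\eta>0$. For every $k$, there is a path whose edges $P_1,\dots,P_{k+1}$ lie in $\mathcal F$ and satisfy $|P_j[g]-P[g]|<\eta$ for all $j$ and all $g\in G$.

*Proof.* Let $P=P_{\mu,\nu}$ and $K=k+2$. Divide $I$ into $2Kn$ consecutive closed intervals of equal $\mu$-measure. For $0\le i<K$, let $\mu_i^n$ be $\mu$ conditioned on the intervals whose index is $2i$ modulo $2K$. These measures are atomless, have disjoint supports, and have densities at most $2K$ with respect to $\mu$. Moreover, $|\mu_i^n(J)-\mu(J)|\le2/n$ for every interval $J$. Define $\nu_i^n$ in the same way.

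As $n\to\infty$, each product $\mu_i^n\otimes\nu_j^n$ converges to $\mu\otimes\nu$ on rectangles. The densities of these products are at most $4K^2$, and indicators of rectangles span a dense subspace of $L^1(\mu\otimes\nu)$. So the integrals of every function in $L^1(\mu\otimes\nu)$ converge. Apply this, for $g\in G$, to
$$(r,s)\mapsto\tfrac14g(p(r),+1)+\tfrac14g(q(s),+1)+\tfrac12g(m(r,s),-1).$$
For $n$ large, take $\xi_i=\mu_i^n$ for even $i$ and $\xi_i=\nu_i^n$ for odd $i$. ∎

We use two standard facts about Borel probability measures on a compact metric space.

- (Vitali–Carathéodory.) If $g\ge0$ and $P[g]<t$, then there is a lower semicontinuous $\bar g\ge g$, possibly taking the value $+\infty$, with $P[\bar g]<t$.
- (Portmanteau.) If $g\ge0$ is lower semicontinuous and $Q_n\to Q$ weakly, then $Q[g]\le\liminf_nQ_n[g]$.

*Proof of Theorem 6.* Suppose that $(U,L,\psi)$ is $\mathcal H$-consistent. Call a nonempty set
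$$O=\{P\in\mathcal F:\ P[g_l]<c_l\text{ for }l=1,\dots,J\}$$
a *window* if the $g_l$ are nonnegative and lower semicontinuous and the $c_l$ are real. We allow $J=0$. Put
$$\Phi(O)=\inf_{P\in O}\mathcal R_L^*(P)\in[0,1].$$

**Step 1.** We claim that for every window $O$ and every $\delta\in(0,1]$, there are $u\in U$ and $P\in O$ with
$$\mathcal R_L(u,P)<\Phi(O)+\delta\qquad\text{and}\qquad\mathcal R_\gamma(\psi(u),P)\ge\tfrac58.$$

Choose $P_0\in O$ and $u_0\in U$ with $\mathcal R_L(u_0,P_0)<\Phi(O)+\delta/2$, and let $k>288/\delta$. Apply Lemma 16 to $P_0$, the functions $g_l$ and $L(u_0,\cdot)$. For small $\eta$, all the edges of the resulting path lie in $O$ and satisfy
$$\mathcal R_L(u_0,P_j)<\Phi(O)+\delta/2\le2.$$
By Lemma 15, we can apply Lemma 5 with $M=6$ and $\epsilon=0$. Since $3\tau M=144/k<\delta/2$, the claim follows.

**Step 2.** We construct windows $O_1\supset O_2\supset\cdots$, starting from $O_1=\mathcal F$. Given $O_n$, apply Step 1 with $\delta=1/n$ to obtain $u_n$ and $Q_n\in O_n$. Define $O_{n+1}$ by the following constraints, all chosen so that $Q_n$ satisfies them.

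- (a) Keep each constraint $P[g_l]<c_l$ of $O_n$, with $c_l$ strictly lowered to a value still above $Q_n[g_l]$.
- (b) Add $P[g]<\Phi(O_n)+1/n$, for a lower semicontinuous $g\ge L(u_n,\cdot)$.
- (c) Add $P[g']<3/8+1/n$, for a lower semicontinuous $g'\ge1-\ell_\gamma(\psi(u_n),\cdot)$.
- (d) Add $P[g''_l]<1/n$, for finitely many continuous $g''_l\ge0$ with $\max_lg''_l\ge1$ on $\mathcal Z$.

The functions in (b) and (c) exist by the Vitali–Carathéodory theorem. For (d), recall that $Q_n$ has no atoms. So each point of $\mathcal Z$ has a continuous bump that equals $1$ near it and has $Q_n$-integral below $1/n$. By compactness, finitely many bumps suffice.

**Step 3.** Write $Q_n=P_{\mu_n,\nu_n}$. Along a subsequence, $\mu_n$ and $\nu_n$ converge weakly to some $\mu$ and $\nu$. Along that subsequence, $Q_n$ converges weakly to $Q=P_{\mu,\nu}$. The windows are nested, so by the portmanteau theorem $Q$ satisfies every constraint of every window, with $\le$ in place of $<$.

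By (d), $Q$ has no atoms, so $Q\in\mathcal F$. By (a), $Q$ satisfies the constraints of each $O_n$ strictly. Hence $Q\in O_n$, and $\mathcal R^*_L(Q)\ge\Phi(O_n)$ for all $n$. Now (b) and (c) give
$$\Delta\mathcal R_L(u_n,Q)\le\frac1n\qquad\text{and}\qquad\mathcal R_\gamma(\psi(u_n),Q)\ge\frac58-\frac1n.$$
Since $\mathcal R^*_{\gamma,\mathcal H}(Q)=1/2$, this contradicts $\mathcal H$-consistency for $Q$. ∎

### B.3 Proofs of Theorems 7 and 8

We need chains in which the classifiers $h_i$ are linear. A distribution is *paired* if it is obtained by drawing a random pair $(x,x')$ with $\|x-x'\|\le2\gamma$, and returning $(x,+1)$ or $(x',-1)$ with equal probability.

Let $P_0,\dots,P_{k+1}$ be paired. Suppose that there are unit vectors $w_1,\dots,w_k$ such that, for all choices of pairs $(x_j,x_j')$ from the respective supports,
$$\|x_j-x'_{j+1}\|<2\gamma\ \ (0\le j\le k),\qquad w_i\cdot x_j>\gamma\ \ (j<i),\qquad w_i\cdot x_j'<-\gamma\ \ (j>i).\tag{4}$$
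Let $S$ be the equal mixture of the positive examples of $P_0$ and the negative examples of $P_{k+1}$, so that $S\le P_0+P_{k+1}$. Then $P_1,\dots,P_k$ is an $\mathcal H$-chain with anchor $S$.

Indeed, property 1 holds because the distributions are paired, and property 2 holds with $h_i(x)\propto w_i\cdot x$. For property 3, suppose that $\mathcal R_\gamma(h,S)<1/4$. Then $h$ is correct on some positive example of $P_0$ and on some negative example of $P_{k+1}$. The latter forces errors on all positive examples of $P_k$. Let $i\ge1$ be the first index at which all positive examples are errors. Some positive example of $P_{i-1}$ is correct, so all negative examples of $P_i$ are errors too. Thus $\mathcal R_\gamma(h,P_i)=1$.

Let $\Pi$ be the compact space of pairs of unit vectors at distance exactly $2\gamma$.

**Lemma 17.** Every nonempty open $V\subset\Pi$ contains nonempty open sets $V_0,\dots,V_{k+1}$ such that, for some fixed $w_1,\dots,w_k$, (4) holds for all choices of $(x_j,x'_j)\in V_j$.

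*Proof.* The inequalities are strict, so it suffices to find one solution in $V$. For small $\eta>0$, choose $R,H>0$ with $R^2+H^2=1$ and $H^2+R^2\sin^2(3\eta/8)=\gamma^2$. In cylindrical coordinates (radius, angle, height) on $\mathbb R^3$, put
$$x_j=(R,\ j\eta,\ H),\qquad x_j'=\big(R,\ (j-\tfrac34)\eta,\ -H\big).$$
Then
$$\|x_j-x'_l\|^2=4H^2+4R^2\sin^2\big((l-j-\tfrac34)\eta/2\big).$$
This equals $4\gamma^2$ for $l=j$, is smaller for $l=j+1$, and is larger for $l=j+2$.

Let $w_i$ be the unit vector in the direction of $x_{i-1}-x'_{i+1}$. Both points have unit norm, so
$$w_i\cdot x_{i-1}=-w_i\cdot x'_{i+1}=\tfrac12\|x_{i-1}-x'_{i+1}\|>\gamma.$$
Rotate so that these two points have angles $-\alpha$ and $\alpha$, where $\alpha=5\eta/8$. In Cartesian coordinates, $w_i$ is then a positive multiple of $(0,-R\sin\alpha,H)$. For $j<i$ and small $\eta$, the point $x_j$ has angle $-\alpha'$ with $\alpha\le\alpha'\le\pi/2$. Its inner product with that vector is $R^2\sin\alpha\sin\alpha'+H^2$, which increases with $\alpha'$. Hence $w_i\cdot x_j>\gamma$. The case of $x'_j$ with $j>i$ is symmetric.

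The orthogonal group acts transitively on $\Pi$, so we can move $(x_0,x_0')$ to a fixed point of $V$. For small $\eta$, all the pairs then lie in $V$. ∎

*Proof of Theorem 7.* Suppose otherwise. For $\pi=(x,x')\in\Pi$, let $P_\pi$ be the paired distribution on this one pair. The linear classifier with weight vector $x$ has risk $1/2$ on it. By consistency, there is $\delta(\pi)>0$ such that
$$\Delta\mathcal R_L(u,P_\pi)<\delta(\pi)\quad\Longrightarrow\quad\mathcal R_\gamma(\psi(u),P_\pi)<\tfrac58.$$
By separability, $\Pi$ is covered by the countably many sets
$$D_{n,u_0}=\{\pi:\ \delta(\pi)>2/n,\ \Delta\mathcal R_L(u_0,P_\pi)<1/n\},\qquad n\ge1,\ u_0\in U_0.$$
By Baire's theorem, one of them is dense in some nonempty open set $V$. Take $k>96n$, apply Lemma 17, and choose $\pi_j\in V_j\cap D_{n,u_0}$. Lemma 5 applies to the resulting chain with $M=4$. It gives $u$ and $i$ with
$$\Delta\mathcal R_L(u,P_{\pi_i})<\frac1n+\frac{96}k<\delta(\pi_i)\qquad\text{and}\qquad\mathcal R_\gamma(\psi(u),P_{\pi_i})\ge\frac58,$$
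a contradiction. ∎

For the quantitative results, we find a common near-minimizer by averaging.

**Lemma 18.** Consider a complete tree of depth $T$ in which all internal nodes have the same number of children. Suppose that each node carries a distribution, and that each internal node carries the average of its children's distributions. Then there are an internal node and $u_0\in U$ such that the average of $\Delta\mathcal R_L(u_0,\cdot)$ over its children is at most $2/T$.

*Proof.* The average of $\mathcal R_L^*$ over each level lies in $[0,1]$, so it drops by at most $1/T$ between some two consecutive levels. Hence, at some node $P$, the value $\mathcal R_L^*(P)$ exceeds its average over the children by at most $1/T$. Take $u_0$ with $\Delta\mathcal R_L(u_0,P)\le1/T$, and use the linearity of $\mathcal R_L(u_0,\cdot)$. ∎

*Proof of Theorem 8.* We may assume that $\epsilon<1/24$. The assumed bound implies $\mathcal H$-consistency up to $\epsilon$ for all distributions with smooth class densities. Take $k$ large enough that $8/k+24\epsilon\le1$, and let $T=2k(k+2)$.

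Apply Lemma 17 recursively to obtain a tree of nested open sets, with depth $T$ and $k+2$ children per node. Choose one pair in each leaf. At every internal node, the leaf pairs below its children satisfy (4).

These are finitely many strict inequalities. They survive if we multiply all the points by a factor slightly below $1$, and then replace each point by a smooth density on a small enough ball. Within each leaf, the positive and negative points are now at distance less than $2\gamma$. Give each internal node the average of the leaf distributions below it. The children $P_0,\dots,P_{k+1}$ of any node then yield a chain and an anchor with smooth class densities. All overlaps are strict, so this holds for both open and closed balls.

By Lemma 18, there are a node and $u_0$ with $\Delta\mathcal R_L(u_0,P_j)\le2(k+2)/T=1/k$ for every child. Lemma 5, with $M=4$, gives $u$ and $i$ for which the excess adversarial risk on $P_i$ is at least $1/8$ and
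$$\Delta\mathcal R_L(u,P_i)\le97/k+288\epsilon.$$
Letting $k\to\infty$ shows that $\Gamma(t)\ge1/8$ for all $t>288\epsilon$. This is impossible if $\epsilon=0$. ∎

### B.4 Proof of Theorem 9

Let $T\ge36$ and choose $I_T\subset I$ of size $T^T$. Let $Z$ consist of the examples $(p(r),+1)$, $(q(s),+1)$ and $(m(r,s),-1)$, for $r,s\in I_T$. Then $T=\Theta(\log|Z|/\log\log|Z|)$.

To a rectangle $A\times A'\subset I_T^2$, assign $P_{\mu,\nu}$ with $\mu$ uniform on $A$ and $\nu$ uniform on $A'$. Splitting each side into $T$ equal parts writes this distribution as the average of $T^2$ children. Starting from $I_T^2$, we obtain a tree of depth $T$. By Lemma 18 and Markov's inequality, there are a node and $u_0$ such that at least $T^2/2$ of its children have $\Delta\mathcal R_L(u_0,\cdot)\le4/T$.

These children are the edges of a bipartite graph on the $2T$ parts. Repeatedly deleting vertices of degree below $T/4$ cannot remove all the edges. So the graph has a subgraph of minimum degree at least $T/4$, and therefore a simple path with $k+1=\lceil T/4\rceil$ edges. Here $k\ge\max\{8,T/5\}$. Lemmas 15 and 5 apply with $M=4\ge3(1+4/T)$, and give
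$$\delta_Z\le\frac4T+\frac{96}k\le\frac{484}T.$$

For the second claim, let $U$ be the set of distributions on $Z$, and let $L(u,z)=-\log u(z)/\log|Z|$. The uniform distribution has loss $1$. Let $\psi(u)$ minimize $\mathcal R_\gamma(\cdot,u)$ over $\mathcal H$. By Pinsker's inequality,
$$\mathcal R_\gamma(\psi(u),P)-\mathcal R^*_{\gamma,\mathcal H}(P)\le2\,\mathrm{TV}(P,u)\le\sqrt{2\log|Z|\cdot\Delta\mathcal R_L(u,P)}.$$
This gives both consistency and the lower bound on $\delta_Z$. ∎

### B.5 Proof of Theorem 11

For every $s>0$, there is $\eta_s>1/2$ such that $t=s$ minimizes $\eta_s\phi(t)+(1-\eta_s)\phi(-t)$. Indeed, if $\phi$ is constant on $[-s,s]$, take $\eta_s=1$. Otherwise, $\phi$ is not affine on $[-s,s]$, since it has no linear core. It then has subgradients $-w_1$ at $s$ and $-w_2$ at $-s$ with $w_2>w_1\ge0$, and we take $\eta_s=w_2/(w_1+w_2)$.

Choose $b>0$ so that the box $K=[-\frac34,\frac34]\times[-b,b]^{d-1}$ lies in $\mathcal X$. Let $K_\pm=K\cap\{\pm x_1\ge\frac58\}$ and
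$$f_s(x)=s\max\{-1,\min\{1,8x_1\}\}.$$
Then $f_s=\pm s$ on every ball $B(x)$ with $x\in K_\pm$.

Let $P_s^\pm$ be uniform on $K_\pm$, with label $\pm1$ with probability $\eta_s$. Since $\tilde\phi(f,x,y)\ge\phi(yf(x))$, the function $f_s$ is an exact surrogate minimizer for both distributions. If $\psi$ is a consistent link, then $h=\psi(f_s)$ must be optimal for both. As $\eta_s>1/2$, the classifier $h$ is correct on $(x,+1)$ for almost every $x\in K_+$, and on $(x,-1)$ for almost every $x\in K_-$.

Consider the segments of $K$ parallel to $e_1$. Almost every one contains points where $h$ is correct for $+1$ and points where it is correct for $-1$. Points of the two kinds are at least $2\gamma$ apart. So the segment contains an open interval of length at least $2\gamma$ on which $h$ is correct for neither label.

Let $P_0$ be uniform on $K$ with independent fair labels. By Fubini's theorem, for every $s$,
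$$\mathcal R_\gamma(\psi(f_s),P_0)\ge\frac12+\frac{2\gamma}3=\mathcal R_\gamma^*(P_0)+\frac{2\gamma}3.$$
On the other hand, convexity gives $\mathcal R^*_{\tilde\phi}(P_0)=\phi(0)$, and $\mathcal R_{\tilde\phi}(f_s,P_0)\le\phi(-s)\to\phi(0)$ as $s\to0$. This contradicts consistency for $P_0$.

For a randomized link, $h$ must be optimal for $P_s^\pm$ almost surely, and the same argument applies. ∎

### B.6 Proof of Theorem 12

We omit $P$ from the notation. For a Borel set $A\subset\mathbb R^d$, let
$$R^+(A)=P\big(y=+1,\ B(x)\not\subset A\big),\qquad R^-(A)=P\big(y=-1,\ B(x)\cap A\ne\emptyset\big).$$
Then $R(A)=R^+(A)+R^-(A)$ is the adversarial risk of the classifier $2\cdot\mathbb 1_A-1$, and $\inf_AR(A)=\mathcal R^*_\gamma$. The function $R^+$ is non-increasing in $A$, and $R^-$ is non-decreasing. Comparing the indicators pointwise gives
$$R(A\cap A')+R(A\cup A')\le R(A)+R(A').\tag{5}$$
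Given $f$, put $A_t=\{f>t\}$ and $e(t)=R(A_t)-\mathcal R^*_\gamma\ge0$.

**Lemma 19.** If $\phi$ has a linear core, then $\kappa\int_{-a}^ae(t)\,dt\le\Delta\mathcal R_{\tilde\phi}(f)$.

*Proof.* We may assume that $\inf\phi=0$ and $\mathcal R_{\tilde\phi}(f)<\infty$. Let $w$ be minus the right derivative of $\phi$. It is nonnegative and non-increasing, and $\phi(s)=\int_s^\infty w$. By Tonelli's theorem,
$$\mathcal R_{\tilde\phi}(f)=\int_{\mathbb R}c_t(A_t)\,dt,\qquad c_t(A)=w(t)R^+(A)+w(-t)R^-(A).$$

Choose $A^*$ with $R(A^*)\le\mathcal R^*_\gamma+\eta$. Let $f'$ equal $\max\{f,a\}$ on $A^*$ and $\min\{f,-a\}$ elsewhere. The set $\{f'>t\}$ is $A_t\cap A^*$ for $t>a$, is $A^*$ for $|t|<a$, and is $A_t\cup A^*$ for $t<-a$. By (5), both $R(A_t\cap A^*)$ and $R(A_t\cup A^*)$ are at most $R(A_t)+\eta$. We compare the integrands in the three ranges.

- For $t>a$, write $c_t=w(t)R+(w(-t)-w(t))R^-$. This gives $c_t(A_t\cap A^*)\le c_t(A_t)+\eta w(t)$.
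- For $t<-a$, write $c_t=w(-t)R+(w(t)-w(-t))R^+$. This gives $c_t(A_t\cup A^*)\le c_t(A_t)+\eta w(-t)$.
- For $|t|<a$, we have $c_t=\kappa R$. This gives $c_t(A^*)\le c_t(A_t)-\kappa e(t)+\eta\kappa$.

Integrating, we obtain
$$\mathcal R^*_{\tilde\phi}\le\mathcal R_{\tilde\phi}(f')\le\mathcal R_{\tilde\phi}(f)-\kappa\int_{-a}^ae(t)\,dt+2\eta\phi(0).$$
Let $\eta\to0$. ∎

For universally measurable $E,F\subset\mathcal X$, let $m(E,F)=P(E\times\{+1\})+P(F\times\{-1\})$. Let $\mathcal R^\circ_\gamma$ be the optimal adversarial risk for open balls.

**Lemma 20.**

1. $1-\mathcal R^*_r$ is the supremum of $m(E,F)$ over sets whose mutual distances all exceed $2r$. Likewise, $1-\mathcal R_\gamma^\circ$ is the supremum over sets whose mutual distances are all at least $2\gamma$.
2. $\lim_{\sigma\downarrow0}\mathcal R^*_{\gamma-\sigma}=\mathcal R^\circ_\gamma$.
3. If one class has a density, then $\mathcal R^\circ_\gamma=\mathcal R^*_\gamma$.

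*Proof.* For part 1, the sets on which a classifier is correct satisfy the distance condition. Conversely, by inner regularity we may take $E$ and $F$ compact. We then predict $+1$ exactly on the union of the balls centered in $E$.

For part 2, the limit $\lambda$ exists by monotonicity and is at most $\mathcal R_\gamma^\circ$. Choose compact $E_n,F_n$ with mutual distances above $2\gamma-2/n$ and $m(E_n,F_n)\to1-\lambda$. Let $g_n$ be the indicator of $(E_n\times\{+1\})\cup(F_n\times\{-1\})$. By weak compactness in $L^2(P)$ and Mazur's lemma, there are convex combinations $\bar g_l$ of $\{g_n:n\ge l\}$ that converge almost everywhere. Put $g=\liminf_l\bar g_l$. Then $P[g]=1-\lambda$, and
$$g(x,+1)+g(x',-1)\le1\quad\text{whenever }\|x-x'\|<2\gamma.$$
For $t\in(0,1)$, the sets $\{g(\cdot,+1)>t\}$ and $\{g(\cdot,-1)>1-t\}$ therefore have mutual distances at least $2\gamma$. The average over $t$ of their value of $m$ is $P[g]$. By part 1, $\mathcal R_\gamma^\circ\le\lambda$.

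For part 3, suppose by symmetry that the positive class has a density. Let $E,F$ be compact with mutual distances at least $2\gamma$, and let $D=\{x:\operatorname{dist}(x,F)=2\gamma\}$. Every point of $D$ lies on the boundary of an open ball disjoint from $D$. So $D$ has no Lebesgue density point and is a null set. Removing $D$ from $E$ preserves $m(E,F)$ and makes all mutual distances exceed $2\gamma$. Now apply part 1. ∎

*Proof of Theorem 12.* Let $t=t_f$ and $\delta=a/(4N(\sigma)^2)$, and fix $s\in(0,\delta)$. By monotonicity, $R^+(A_t)\le R^+(A_{t+s})$ and $R^-(A_t)\le R^-(A_{t-s})$. Therefore
$$R(A_t)\le R(A_{t+s})+R(A_{t-s})-\big[R^+(A_{t-s})+R^-(A_{t+s})\big].\tag{6}$$
The bracket equals $1-m(E,F)$, where
$$E=\{x\in\mathcal X:f>t-s\text{ on }B(x)\},\qquad F=\{x\in\mathcal X:f\le t+s\text{ on }B(x)\}.$$

Suppose that $x\in E$ and $x'\in F$ satisfy $\|x-x'\|\le2(\gamma-\sigma)$. Some $z_j$ with $j\le N(\sigma)$ is at distance less than $\sigma$ from their midpoint, and so lies in the interior of both balls. Then $|f(z_j)-t|\le s<a/(4j^2)$, which contradicts the definition of $t_f$.

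Hence all distances between $E$ and $F$ exceed $2(\gamma-\sigma)$. By Lemma 20, the bracket in (6) is at least $\mathcal R^*_{\gamma-\sigma}$, and so
$$e(t)\le e(t+s)+e(t-s)+\mathcal R^*_\gamma-\mathcal R^*_{\gamma-\sigma}.$$
Average over $s\in(0,\delta)$. Since $(t-\delta,t+\delta)\subset(-a,a)$, Lemma 19 gives (1).

For a minimizing sequence $(f_n)$, let $n\to\infty$ and then $\sigma\to0$ in (1). This proves consistency whenever $r\mapsto\mathcal R^*_r$ is left-continuous at $\gamma$. Claim 1 now follows from Lemma 20. Claim 2 holds because a monotone function has at most countably many discontinuities.

For claim 3, the proofs of Lemma 19 and of (1) apply unchanged to open balls, with $\mathcal R_\gamma^\circ$ in place of $\mathcal R^*_\gamma$. The last term of (1) becomes $\mathcal R^\circ_\gamma-\mathcal R^*_{\gamma-\sigma}$, which tends to $0$ for every distribution by Lemma 20. ∎
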